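# Near-optimal boosting of stable real-valued weak learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discrete AdaBoost and its real-valued generalizations carry the same guarantee: $O(\gamma^{-2}\ln(1/\varepsilon))$ calls to a weak learner with edge $\gamma$ reduce the empirical risk to $\varepsilon$. We show that boosting becomes polynomially faster when the weak hypothesis depends smoothly on the example weights, which real values make possible. Suppose that this dependence has bounded Hölder norm of order $\beta\in[0,2]$, from $\ell_1$ to $\ell_\infty$. Then totally corrective AdaBoost with a ridge penalty needs only $\tilde O(\gamma^{-2/(1+\beta)}\ln(1/\varepsilon))$ calls, whatever the sample size, to give margin $\gamma/4$ to all but a fraction $\varepsilon$ of the sample. With two bounded derivatives the exponent is $2/3$, although the booster never sees a derivative. For $e^{-1/\gamma}\le\varepsilon\le1/6$, these bounds are optimal up to powers of $\ln(1/\gamma)$, even among randomized boosters with arbitrary aggregation rules. For deterministic boosters with linear votes, further smoothness does not help: the exponent stays at $2/3$ even if the weak learner is linear in the weights.

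*Keywords:* AdaBoost; Real-valued weak hypotheses; Stability; Oracle complexity

## 1. Introduction

A boosting algorithm builds an accurate classifier by training a weak learner on many reweightings of one sample. The number of these calls governs both the cost of training and the size of the ensemble. AdaBoost [6] makes $O(\gamma^{-2}\ln(1/\varepsilon))$ calls, which is optimal for arbitrary weak learners [5].

Real-valued weak hypotheses were introduced in the hope of doing better [19]. Nock and Nielsen [17] placed them in the original boosting model with their algorithm AdaBoost$_{\mathbb R}$. They observed that real AdaBoost fits data faster than discrete AdaBoost, although the proved rates are identical, and they suggested that the common rate might be unimprovable. Since a real-valued learner may always answer $\pm1$, real values alone cannot improve the worst case. The question is which property of real-valued learners does.

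In this paper we study *stability*, the smoothness of the hypothesis as a function of the weights. A discrete learner that is continuous in the weights must always return the same predictions. Many real-valued learners, in contrast, are differentiable. We determine the number of calls that each order of stability requires. For a fixed stability constant and a fixed small risk, the answer is as follows, up to logarithmic factors.

| Dependence on the weights | Calls |
|---|---|
| arbitrary | $\gamma^{-2}$ |
| Lipschitz | $\gamma^{-1}$ |
| Hölder of order $\beta\le2$ | $\gamma^{-2/(1+\beta)}$ |
| two bounded derivatives | $\gamma^{-2/3}$ |
| linear (deterministic boosters, linear votes) | $\gamma^{-2/3}$ |

The main result is the upper bound for $\beta>1$. Extragradient methods give $\gamma^{-1}$. To our knowledge, the exponent $2/3$ was previously available, free of polynomial dependence on the dimension, only with access to Jacobians or for bilinear games. Our booster sees only hypotheses, and the weak learner may be nonlinear and nonmonotone. We also show that AdaBoost$_{\mathbb R}$ and real AdaBoost miss this gain: they can need $\Omega(\gamma^{-2})$ calls to a linear weak learner.

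Section 2 gives definitions and earlier work. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Definitions and related work

Fix a sample of $m$ examples $(x_i,y_i)\in\mathcal X\times\{-1,+1\}$. Let $\Delta$ be the simplex of distributions on the sample, and $u$ the uniform distribution. A *weak learner* maps each $w\in\Delta$ to a hypothesis $h_w:\mathcal X\to\mathbb R$. We describe it by
$$F(w)=\big(y_ih_w(x_i)\big)_{i\le m}.$$
The *weak learning assumption* (WLA) says that the *edge* $\langle w,F(w)\rangle$ is at least $\gamma>0$ for every $w\in\Delta$. For hypotheses with values in $[-1,1]$, this implies the normalized assumption of [17].

For a matrix $M$, let $|M|$ be the largest absolute value of an entry.

**Definition 1.** The weak learner is *$(\beta,L)$-stable* if $\|F(w)\|_\infty\le L$ on $\Delta$ and the following holds for all distinct $v,w\in\Delta$.

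- If $0\le\beta\le1$, then $\|F(v)-F(w)\|_\infty\le L\|v-w\|_1^\beta$.
- If $1<\beta\le2$, then $F$ has a continuously differentiable extension near $\Delta$, whose Jacobian satisfies $|J(w)|\le L$ and $|J(v)-J(w)|\le L\|v-w\|_1^{\beta-1}$.

In the second case, integration along a segment gives
$$\|F(v)-F(w)-J(w)(v-w)\|_\infty\le L\|v-w\|_1^\beta. \tag{1}$$
All rates depend on the scale-free ratio $\kappa=L/\gamma\ge1$.

Every learner with values in $[-1,1]$ is $(0,2)$-stable. The following learners are stable of order two.

- The similarity rule $h_w(x)=\sum_jw_jy_jk(x_j,x)$ with $|k|\le1$ is linear, hence $(2,1)$-stable. The function $k$ need not be symmetric or positive definite.
- Take any algorithm that turns $s$ examples into a hypothesis with values in $[-1,1]$, and average its output over $s$ independent draws from $w$. The average is a polynomial in $w$, with first and second partial derivatives at most $s$ and $s(s-1)$ in absolute value on $\Delta$. It is $(2,s^2)$-stable.
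- Take a fixed number of gradient steps on the weighted loss, from a fixed starting point. If the model, the loss and their first three derivatives are bounded, the chain rule gives a constant $L$ independent of $m$.

A *booster* with $T$ calls chooses $T$ distributions adaptively, receives $h_0,\dots,h_{T-1}$, and outputs a classifier that is a function of $(h_0(x),\dots,h_{T-1}(x))$. A *linear vote* is the sign of $H=\sum_t\alpha_th_t$. As in [17], coefficients may be negative. Its *margin error* is
$$\nu(\theta)=\frac1m\,\#\{i:\ y_iH(x_i)\le\theta\|\alpha\|_1\},$$
and $\nu(0)$ bounds its empirical risk.

Kutin and Niyogi [13] used Lipschitz dependence on the weights to study the stability of AdaBoost itself. For $\beta\le1$, the exponents in our upper bounds also follow from mirror-prox and optimistic mirror descent [15,18], and we do not claim them as new. For positive semidefinite similarity rules, the smoothed perceptron [21] has exponent $1/2$. Theorem 5 shows that this does not extend to all linear learners. A different line of work restricts the VC dimension of the weak hypotheses [1,3], which we do not.

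For monotone operators, Monteiro and Svaiter [14] obtain exponent $2/3$ using Jacobians. Here one Jacobian would cost about $m$ calls. Quasi-Newton methods avoid Jacobians, but their improved rates depend polynomially on the dimension [7].

The closest work is by Karmarkar, O'Carroll and Sidford [8,9], who reach exponent $2/3$ for matrix games using products with a matrix and its transpose. We borrow two ideas from them: bounded entries give a small Frobenius norm after rescaling by the weights, and iterates can be compared along dyadic intervals. Their problem is bilinear and their output is a pair of mixed strategies, so neither result contains the other. Kornowski and Shamir [12] proved a lower bound with exponent $2/3$ in that matrix model.

Our algorithm is the totally corrective update of Kivinen and Warmuth [10] with a ridge penalty, as in [20]. The contribution is its analysis, one step of which follows the analysis of online ridge regression [2].

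## 3. Boosting a stable weak learner

Fig. 1 presents the algorithm, which we call TCBoost. It refits all leveraging coefficients after each call.

> **Input:** a sample, a number of rounds $T$, a penalty $\lambda>0$.
>
> Set $w_0=u$. For $t=0,\dots,T-1$:
>
> 1. Get $h_t=h_{w_t}$ and put $a_t=F(w_t)$.
> 2. Find the minimizer $\alpha\in\mathbb R^{t+1}$ of
> $$P_{t+1}(\alpha)=\ln\sum_iu_i\exp\Big(-\sum_{s\le t}\alpha_sa_{s,i}\Big)+\frac\lambda2\|\alpha\|_2^2 .$$
> 3. Set $w_{t+1,i}\propto u_i\exp(-\sum_{s\le t}\alpha_sa_{s,i})$.
>
> **Output:** $H=\sum_{s<T}\alpha_sh_s$, with the last $\alpha$.

*Fig. 1. TCBoost.*

### 3.1. Basic properties

Put $E_0=0$ and $E_t=-\min P_t$. Write
$$\eta_t=E_{t+1}-E_t,\qquad d_t=w_{t+1}-w_t,$$
and let KL denote relative entropy. The first lemma bounds the movement of the weights between any two rounds by the progress made between them.

**Lemma 1.** *For all $t\le r$,*
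$$\mathrm{KL}(w_r\|w_t)\le E_r-E_t. \tag{2}$$
*Moreover,*
$$\eta_t=\mathrm{KL}(w_{t+1}\|w_t)+\frac1{2\lambda}\Big(\langle w_{t+1},a_t\rangle^2+\sum_{s<t}\langle d_t,a_s\rangle^2\Big). \tag{3}$$

**Proof.** Let $G_t(w)=\mathrm{KL}(w\|u)+\frac1{2\lambda}\sum_{s<t}\langle w,a_s\rangle^2$. Let $\alpha$ minimize $P_t$, and let $N_t$ be the normalizer of $w_t$. Stationarity gives $\lambda\alpha_s=\langle w_t,a_s\rangle$ for $s<t$. Hence, for $w\in\Delta$,
$$\mathrm{KL}(w\|w_t)=\mathrm{KL}(w\|u)+\sum_{s<t}\alpha_s\langle w,a_s\rangle+\ln N_t,$$
$$\frac{\langle w-w_t,a_s\rangle^2}{2\lambda}=\frac{\langle w,a_s\rangle^2}{2\lambda}-\alpha_s\langle w,a_s\rangle+\frac\lambda2\alpha_s^2 .$$
Adding these identities gives
$$G_t(w)=E_t+\mathrm{KL}(w\|w_t)+\frac1{2\lambda}\sum_{s<t}\langle w-w_t,a_s\rangle^2 . \tag{4}$$
In particular $G_t(w_t)=E_t$. Now $E_r=G_r(w_r)\ge G_t(w_r)$, so (4) gives (2). Likewise $E_{t+1}=G_t(w_{t+1})+\langle w_{t+1},a_t\rangle^2/(2\lambda)$, so (4) gives (3). □

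Let $n=2^q$ be the least power of two such that
$$n^{(1+\beta)/2}\ge\begin{cases}9\kappa&\text{if }\beta\le1,\\ 9\kappa\,(q+2)^3&\text{if }\beta>1.\end{cases} \tag{5}$$

**Theorem 1.** *Suppose that the weak learner is $(\beta,L)$-stable, with $0\le\beta\le2$, and satisfies the WLA. Let $0<\lambda\le n\gamma^2/16$. After any number $T\ge1$ of rounds of TCBoost, and for every $\theta\ge0$,*
$$\nu(\theta)\le\exp\Big(\frac{\theta^2T}{2\lambda}-\Big\lfloor\frac Tn\Big\rfloor\Big).$$

**Proof.** By definition, $\sum_iu_ie^{-y_iH(x_i)}=\exp(-E_T-\lambda\|\alpha\|_2^2/2)$. Markov's inequality and $\|\alpha\|_1\le\sqrt T\|\alpha\|_2$ give
$$\nu(\theta)\le\exp\Big(\theta\sqrt T\|\alpha\|_2-\frac\lambda2\|\alpha\|_2^2-E_T\Big)\le\exp\Big(\frac{\theta^2T}{2\lambda}-E_T\Big).$$
Since $E_t$ is nondecreasing, it suffices to show that any $n$ consecutive rounds increase it by at least one.

Suppose that some window of $n$ rounds fails to do so. Renumber its rounds $0,\dots,n-1$, so that
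$$\sum_{t<n}\eta_t<1. \tag{6}$$
Inequality (2) is unchanged. After dropping the terms from before the window, (3) holds with $\ge$ in place of equality. By (2) and Pinsker's inequality,
$$\|w_r-w_t\|_1^2\le2\sum_{t\le s<r}\eta_s. \tag{7}$$

*The case $\beta\le1$.* For $1\le t<n$, (3) and (7) give
$$\begin{aligned}\gamma\le\langle w_t,a_t\rangle&=\langle w_{t+1},a_t\rangle-\langle d_t,a_{t-1}\rangle-\langle d_t,a_t-a_{t-1}\rangle\\&\le2\sqrt{\lambda\eta_t}+L(2\eta_t)^{1/2}(2\eta_{t-1})^{\beta/2}.\end{aligned}$$
Summing, and using Hölder's inequality with (6), we get
$$(n-1)\gamma\le2\sqrt{\lambda n}+2Ln^{(1-\beta)/2}\le n\gamma/2+2Ln^{(1-\beta)/2}.$$
As $n\ge4$, this yields $n^{(1+\beta)/2}\le8\kappa$, contradicting (5).

*The case $\beta>1$.* We now compare each hypothesis with all its predecessors in the window. This requires one Euclidean norm that suits all the distributions $w_0,\dots,w_n$. We choose it in hindsight. Put
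$$\pi_i=\max_{0\le t\le n}w_{t,i},\qquad \Pi=\operatorname{diag}(\pi),\qquad Z=\sum_i\pi_i,\qquad z_t=\Pi^{-1/2}d_t .$$
For arbitrary distributions, $Z$ could be close to $n+1$. The chaining argument of the Rademacher–Menshov inequality shows that here it is much smaller. Write $t^{(j)}=2^j\lfloor t/2^j\rfloor$.

**Lemma 2.** *Under (6), $Z\le(q+2)^2$, and $\|z_t\|_2^2\le2\,\mathrm{KL}(w_{t+1}\|w_t)\le2\eta_t$ for $t<n$.*

**Proof.** For $0\le j\le q$, define $b_j\in\mathbb R^m$ by
$$b_{j,i}=\Big(\sum_{0\le k<n/2^j}\big(\sqrt{w_{(k+1)2^j,i}}-\sqrt{w_{k2^j,i}}\big)^2\Big)^{1/2}.$$
Since $\|\sqrt v-\sqrt w\|_2^2\le\mathrm{KL}(v\|w)$, (2) and (6) give $\|b_j\|_2\le1$.

For $t\le n$, we have $t^{(0)}=t$ and $t^{(q+1)}=0$. The indices $t^{(j+1)}$ and $t^{(j)}$ are equal or are consecutive multiples of $2^j$. Telescoping therefore gives $\sqrt{\pi_i}\le\sqrt{w_{0,i}}+\sum_jb_{j,i}$. Taking Euclidean norms, $\sqrt Z\le q+2$.

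For the second claim, Taylor's formula for $x\ln x$ gives $\mathrm{KL}(v\|w)\ge\frac12\sum_i(v_i-w_i)^2/\max(v_i,w_i)$. □

Let $\|\cdot\|_*$ be the nuclear norm, the sum of the singular values. We use three standard facts:

- $\|A\|_*$ is at most the sum of the Euclidean norms of the columns of $A$;
- $\|AB\|_*\le\|A\|_F\|B\|_F$;
- $\operatorname{tr}(Q^\top A)\le\|A\|_*$ if $Q$ has orthonormal columns.

Consider the matrix of rescaled increments
$$D=\Pi^{1/2}\,[\,a_0,\ a_1-a_0,\ \dots,\ a_{n-1}-a_{n-2}\,].$$
Slow progress forces its nuclear norm to be large, and stability forces it to be small.

**Lemma 3.** *Under (6), $\|D\|_*\ge\gamma n^{3/2}/\sqrt8$.*

**Proof.** Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb R^n$. The vectors $c_t=(\Pi^{1/2}a_t,\sqrt\lambda\,e_t)\in\mathbb R^{m+n}$ are linearly independent. Let $\rho_t$ be the distance from $c_t$ to the span of $c_0,\dots,c_{t-1}$. For any real numbers $k_s$,
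$$\begin{aligned}\gamma\le\langle w_t,a_t\rangle&=\langle w_{t+1},a_t\rangle-\sum_{s<t}k_s\langle d_t,a_s\rangle-\Big\langle z_t,\Pi^{1/2}\Big(a_t-\sum_{s<t}k_sa_s\Big)\Big\rangle\\&\le\sqrt{2\eta_t}\ \Big\|c_t-\sum_{s<t}k_sc_s\Big\|_2 .\end{aligned}$$
The last step is the Cauchy–Schwarz inequality, with (3) and Lemma 2. Thus $\rho_t\ge\gamma/\sqrt{2\eta_t}$. By convexity and (6),
$$\sum_{t<n}\rho_t\ge\gamma n^{3/2}/\sqrt2 .$$

Let $C=[c_0,c_1-c_0,\dots,c_{n-1}-c_{n-2}]$. Let the columns of $Q$ be the Gram–Schmidt orthonormalization of the $c_t$. The diagonal entries of $Q^\top C$ are the $\rho_t$, so $\sum_t\rho_t\le\|C\|_*$. The upper block of $C$ is $D$, and each column of its lower block has norm at most $\sqrt{2\lambda}$. Therefore
$$\sum_{t<n}\rho_t\le\|D\|_*+n\sqrt{2\lambda}\le\|D\|_*+\gamma n^{3/2}/\sqrt8 .$$
Comparing the two bounds proves the lemma. □

**Lemma 4.** *Under (6), $\|D\|_*\le2L(q+2)^3n^{1-\beta/2}$.*

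**Proof.** The first column has norm at most $L\sqrt Z$. Put $K_t=\Pi^{1/2}J(w_t)\Pi^{1/2}$. By (1) and (7), the other columns have the form
$$K_tz_t+r_t,\qquad \|r_t\|_2\le L\sqrt Z\,(2\eta_t)^{\beta/2}\qquad(0\le t\le n-2).$$
By concavity and (6), the remainders $r_t$ contribute at most $2L\sqrt Z\,n^{1-\beta/2}$ to the nuclear norm.

For the columns $K_tz_t$, decompose
$$K_t=K_0+\sum_{j=0}^{q-1}\big(K_{t^{(j)}}-K_{t^{(j+1)}}\big). \tag{8}$$
Every matrix $M$ satisfies $\|\Pi^{1/2}M\Pi^{1/2}\|_F\le Z|M|$. Since $\sum_t\|z_t\|_2^2\le2$, the matrix with columns $K_0z_t$ has nuclear norm at most $\sqrt2\,LZ$.

Now fix $j$, and partition the window into intervals $I=[b,b+2^{j+1})$. Put $\eta_I=\sum_{t\in I}\eta_t$. The $j$th term of (8) vanishes on the first half of $I$. On the second half it is the fixed matrix $K_{b+2^j}-K_b$. By stability and (7),
$$\|K_{b+2^j}-K_b\|_F\le LZ(2\eta_I)^{(\beta-1)/2}.$$
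The corresponding vectors $z_t$ form a matrix of Frobenius norm at most $(2\eta_I)^{1/2}$. So $I$ contributes at most $LZ(2\eta_I)^{\beta/2}$. There are at most $n$ intervals and $\sum_I\eta_I<1$, so level $j$ contributes at most $2LZn^{1-\beta/2}$.

Altogether,
$$\|D\|_*\le Ln^{1-\beta/2}\big(3\sqrt Z+(\sqrt2+2q)Z\big),$$
and Lemma 2 gives the claim. □

Lemmas 3 and 4 imply $n^{(1+\beta)/2}\le2\sqrt8\,\kappa(q+2)^3$. This contradicts (5), and Theorem 1 is proved. □

### 3.2. TCBoost boosts labels and margins

**Theorem 2.** *Suppose that the weak learner is $(\beta,L)$-stable and satisfies the WLA. Let $0<\varepsilon\le1/2$. With $\lambda=n\gamma^2/16$, TCBoost reaches $\nu(\gamma/4)\le\varepsilon$ after $T=n\lceil2\ln(1/\varepsilon)\rceil$ calls, where*
$$T=\begin{cases}O\big(\kappa^{2/(1+\beta)}\ln(1/\varepsilon)\big)&\text{if }0\le\beta\le1,\\[2pt] O\big((\kappa\ln^3(2\kappa))^{2/(1+\beta)}\ln(1/\varepsilon)\big)&\text{if }1<\beta\le2.\end{cases}$$
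*In particular, $T=O(\kappa^{2/3}\ln^2(2\kappa)\ln(1/\varepsilon))$ for $\beta=2$. With any $0<\lambda\le\gamma^2/16$, the same number of calls gives $\nu(0)\le\varepsilon$.*

**Proof.** For $T=kn$ and $\lambda=n\gamma^2/16$, Theorem 1 gives $\nu(\gamma/4)\le e^{-k/2}$. For smaller $\lambda$, it gives $\nu(0)\le e^{-k}$. The order of $n$ follows from (5). □

The last choice of $\lambda$ does not involve $\beta$ or $L$. A single run therefore attains the best of the risk bounds that apply to its weak learner. For hypotheses with values in $[-1,1]$, the bound improves on AdaBoost's when $L$ is smaller than $\gamma^{-\beta}$ by a sufficient polylogarithmic factor.

The margin also controls the true risk. Suppose that the sample is i.i.d. and that the weak hypotheses lie in a fixed class with Rademacher complexity $R_m$. For fixed $\theta>0$, with probability at least $1-\delta$, every linear vote has true risk at most
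$$\nu(\theta)+O\big(R_m/\theta+\sqrt{\ln(2/\delta)/m}\big)$$
by [11]. Theorem 2 with $\varepsilon<1/m$ makes the first term zero at $\theta=\gamma/4$. Thus the saving in calls costs only a constant factor in this bound, compared with a vote of margin $\gamma$.

### 3.3. Discussion

#### 3.3.1. Stagewise boosting

With $a=F(w)$, real AdaBoost [19] chooses the coefficient $s$ that minimizes $\sum_iw_ie^{-sa_i}$, and reweights in proportion to $w_ie^{-sa_i}$. AdaBoost$_{\mathbb R}$ [17] puts $h^\star=\|a\|_\infty$ and $\mu=\langle w,a\rangle/h^\star$. It multiplies $w_i$ by $(1-\mu a_i/h^\star)/(1-\mu^2)$, and its coefficient has the sign of $\mu$. Stability does not improve the worst-case dependence on $\gamma$ of either algorithm.

**Theorem 3.** *For all sufficiently small $\gamma$, there is a linear, $(2,1)$-stable weak learner on ten examples that satisfies the WLA, and on which both algorithms have positive empirical risk for $\Omega(\gamma^{-2})$ rounds.*

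**Proof.** Split the examples into groups $0,1,2,3$, of sizes $1,2,3,4$ and total weights $W_0,\dots,W_3$. Let $F$ equal $\gamma(8W_0-1)$ on group $0$. On group $k\in\{1,2,3\}$, let it equal $2\gamma+(W_{k+1}-W_{k-1})/2$, with indices cyclic in $\{1,2,3\}$. Writing constants as multiples of $\sum_iw_i$ makes $F$ linear, with entries in $[-1,1]$. Its edge is $\gamma(2-3W_0+8W_0^2)\in[\gamma,7\gamma]$.

The initial weights lie in the interior of the compact region
$$1/11\le W_0\le1/9,\qquad0.023\le W_1W_2W_3\le0.025 .$$
There $W_1,W_2,W_3$ are positive and not all equal, since $(8/27)^3>0.026$. So for small $\gamma$, both $\sum_iw_ia_i^2$ and $h^\star$ are bounded below by a positive constant on the region.

It follows that either algorithm uses a positive coefficient and multiplies $w_i$ by $\exp(-sa_i+O(\gamma^2))$, for some $0<s=O(\gamma)$. For AdaBoost$_{\mathbb R}$, take $s=\mu/h^\star$. For real AdaBoost, the minimized function has derivative $-\Theta(\gamma)$ at zero and second derivative bounded below by a positive constant on $[0,1]$.

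The value of $F$ on group $0$ is $O(\gamma)$, and its other three values sum to $6\gamma$. Hence $\ln W_0$ and $\ln(W_1W_2W_3)$ change by $O(\gamma^2)$ per round. The weights stay in the region for $\Omega(\gamma^{-2})$ rounds. During that time every hypothesis misclassifies group $0$, and so does the vote. □

#### 3.3.2. Computations and numerical accuracy

Each round of TCBoost solves a smooth, $\lambda$-strongly convex problem in at most $T$ variables. We assume exact minimization, and our bounds count calls rather than arithmetic operations.

Exact stability is not needed. Let $\beta>1$, and suppose that each returned vector $a_t$ has edge at least $\gamma$ and satisfies
$$\|a_t-F(w_t)\|_\infty\le\zeta=\frac{\gamma\sqrt n}{16(q+2)}$$
for some $(\beta,L)$-stable $F$. Lemmas 1–3 are unaffected. The bound of Lemma 4 grows by at most $2n\sqrt Z\zeta\le\gamma n^{3/2}/8$. Since $2/9+1/8<1/\sqrt8$, Theorem 1 still holds. For large $\kappa$, the permitted error is much larger than the edge itself.

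## 4. Lower bounds

### 4.1. Every exponent is optimal

**Theorem 4.** *Let $0\le\beta\le2$ and $T\ge1$. Put*
$$p=\lceil\ln(48T+1)\rceil,\qquad\sigma=\big(4(144p)^\beta/\kappa\big)^{1/(1+\beta)},$$
*and suppose that $\sigma\le1/2$. For every randomized booster with $T$ calls, there are a sample and a $(\beta,L)$-stable weak learner satisfying the WLA on which, with probability at least $1/2$, the empirical risk is at least $\frac15\exp(-64\sigma^2T)$.*

**Proof.** As in [5], we use independent noisy copies of the labels. The weak learner returns a smoothed version of the first copy that has a good edge. This selection is modeled on the sparse vector technique of differential privacy [4].

*Construction.* Take $m$ distinct examples, half in each class, and put $N=48T$. Let $\psi_1,\dots,\psi_N\in\{-1,1\}^m$ have independent entries of mean $\sigma$. Let $\psi_{N+1}$ be the all-ones vector. Define
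$$\xi_j=\Big(\frac{2\langle w,\psi_j\rangle}\sigma-1\Big)_+,\qquad S_j=\sum_{k\le j}\xi_k^p,\qquad R_j=(1-S_j)_+^3,$$
$$F_0(w)=\sum_{j=1}^{N+1}(R_{j-1}-R_j)\psi_j .$$
On $\Delta$ we have $R_0=1$ and $R_{N+1}=0$. Thus $F_0(w)$ is a convex combination of vectors $\psi_j$ with $\xi_j>0$. Its edge is at least $\sigma/2$, and $\|F_0(w)\|_\infty\le1$.

*Stability.* Since $p\ge4$, the map $F_0$ is twice continuously differentiable. Let $\partial,\partial'$ be partial derivatives with respect to any two weights. Fix $w$, and let $\ell$ be the last index with $S_\ell<1$. For $j>\ell$, both $\partial R_j$ and $\partial\partial'R_j$ vanish.

On sequences indexed by $0,\dots,\ell$, use the norm $\|b\|_V=|b_0|+\sum_j|b_j-b_{j-1}|$. It is the $\ell_1$ norm of the coefficients of $b$ in the basis of unit steps. A product of unit steps is a unit step, so this norm is submultiplicative.

Put $B=2p/\sigma$. Hölder's inequality gives $\sum_{k\le\ell}\xi_k^{p-r}\le(N+1)^{r/p}\le3^r$ for $r=1,2$. Therefore
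$$\|1-S\|_V\le2,\qquad\|\partial S\|_V\le3B,\qquad\|\partial\partial'S\|_V\le9B^2 .$$
We have
$$\partial R=-3(1-S)^2\partial S,\qquad \partial\partial'R=6(1-S)\,\partial S\,\partial'S-3(1-S)^2\partial\partial'S .$$
Hence $\|\partial R\|_V\le36B$ and $\|\partial\partial'R\|_V\le216B^2$. Extending a sequence by zeros gives total variation at most twice its norm. With $A=72B=144p/\sigma$, we obtain
$$\|\partial F_0\|_\infty\le A,\qquad\|\partial\partial'F_0\|_\infty\le A^2 .$$
Since $\min(2,x)\le2x^r$ for $x>0$ and $r\in[0,1]$, the map $F_0$ is $(\beta,2A^\beta)$-stable. So $F=(2\gamma/\sigma)F_0$ satisfies the WLA and has stability constant $4\gamma A^\beta/\sigma=L$.

*What the calls reveal.* For fixed $w$ and a fresh random $\psi_j$, let $X=\langle w,\psi_j\rangle-\sigma$. Its independent summands have kurtosis $(1+3\sigma^2)/(1-\sigma^2)\le3$, so $\mathbf EX^4\le3(\mathbf EX^2)^2$. Hölder's inequality gives
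$$\mathbf EX_+=\tfrac12\mathbf E|X|\ge\sqrt{\mathbf EX^2/12}.$$
By Cauchy–Schwarz, $\Pr[X>0]\ge1/12$.

At each call, reveal new vectors $\psi_j$ in order until one has $\langle w,\psi_j\rangle\ge\sigma$. Then $R_j=0$, so the answer depends only on revealed vectors. With an unlimited supply of random vectors, $T$ calls would reveal at most $12T$ in expectation. With probability at least $3/4$, the first $N$ therefore suffice. In that event, the booster's prediction on $x_i$ is a function of the pattern $(y_i\psi_{j,i})_{j\le N}$.

*Risk.* Let $Q_+$ and $Q_-$ be the laws of this pattern in the two classes. As $m\to\infty$, the least empirical risk of a function of the pattern converges in probability to
$$\frac12\sum_z\min\big(Q_+(z),Q_-(z)\big)\ge\frac14\Big(\sum_z\sqrt{Q_+(z)Q_-(z)}\Big)^2=\frac14(1-\sigma^2)^N\ge\frac14e^{-64\sigma^2T}.$$
For large $m$, it is at least $\frac15e^{-64\sigma^2T}$ with probability at least $3/4$. Both events occur with probability at least $1/2$. By averaging, some fixed choice of the $\psi_j$ achieves this probability over the booster's coins. □

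**Corollary 1.** *Let $\kappa$ be sufficiently large, $0\le\beta\le2$ and $e^{-\kappa}\le\varepsilon\le1/6$. A booster that reaches empirical risk $\varepsilon$ with probability greater than $1/2$, for every sample and every $(\beta,L)$-stable learner satisfying the WLA, needs*
$$\Omega\big(\kappa^{2/(1+\beta)}\ln(1/\varepsilon)/\ln^{4/3}\kappa\big)$$
*calls.*

**Proof.** If $T>\kappa^3$, the claim is immediate. Otherwise $p=O(\ln\kappa)$ and $\sigma\le1/2$, and Theorem 4 gives $T\ge\ln(1/(5\varepsilon))/(64\sigma^2)$. □

### 4.2. The gain stops at two derivatives

One might expect the exponent $2/(1+\beta)$ to keep decreasing beyond $\beta=2$. The next theorem rules this out for deterministic boosters with linear votes, even when all higher derivatives vanish. The proof uses a resisting oracle in the manner of [12,16].

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Suppose that $T\ge1$ and $T^{3/2}\ln(2T)\le c\kappa$. For every deterministic booster that makes $T$ calls and outputs a linear vote, there are a sample of size $O(T^2)$ and a weak learner $F(w)=Gw$, with $|G|\le L$ and edge exactly $\gamma$ on $\Delta$, on which the empirical risk is at least $1/4$.*

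**Proof.** Let $\sigma=1/(4\sqrt T)$. Take $m=C_0T^2$ distinct examples, half in each class, where $C_0$ is a large even constant. Put $\psi_0=0$ and $\psi_{T+1}=\sigma\mathbf 1$. Given $\psi_1,\dots,\psi_T\in\mathbb R^m$, write $\mu_j=\langle w,\psi_j\rangle$ and define the linear map
$$F_1(w)=\sum_{j=1}^T(\mu_{j+1}-\mu_{j-1})\psi_j+(\mu_{T+1}-\mu_T)\psi_{T+1}. \tag{9}$$
Its edge telescopes to $\mu_{T+1}^2=\sigma^2$ for every $w\in\Delta$. We take $F=(\gamma/\sigma^2)F_1$.

*Choice of the vectors.* Let $g_1,\dots,g_T$ be independent standard Gaussian vectors in $\mathbb R^m$. When the booster submits its $t$th distribution $v_t$, let $\phi_t$ be the projection of $g_t$ onto the orthogonal complement of $v_1,\dots,v_t$. Set $\psi_t=\sigma\mathbf1+\phi_t$.

This ensures $\langle v_t,\psi_j\rangle=\sigma$ for all $j\ge t$. In (9) at $w=v_t$, the coefficients of $\psi_{t+1},\dots,\psi_{T+1}$ therefore vanish. The other coefficients are determined by $v_t$ and $\psi_1,\dots,\psi_t$. So each answer can be given at once, agrees with the final map $F$, and lies in the span of $\psi_1,\dots,\psi_T$.

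*Size of the entries.* Put $M=4\sqrt{\ln m}$. Conditionally on the past, each $\phi_{t,i}$ is a centered Gaussian of variance at most one. Thus $\Pr[|\phi_{t,i}|>M]\le2m^{-8}$. Let $\bar\phi$ denote clipping to $[-M,M]$, and put
$$X_{ik}=\sum_{j=1}^{T-1}\bar\phi_{j,i}\,\phi_{j+1,k}.$$
Its increments are conditionally centered Gaussians of variance at most $M^2$. Hence $\Pr[|X_{ik}|>M^2\sqrt T]\le2m^{-8}$. With probability at least $0.9$, none of these exceptional events occurs.

In that case, entry $(i,k)$ of the matrix of $F_1$ equals $X_{ik}-X_{ki}$ plus $O(T)$ terms of size at most $\sigma M$. It is therefore $O(\sqrt T\ln(2T))$. It follows that $|G|=O(\gamma T^{3/2}\ln(2T))$, which is at most $L$ if $c$ is small enough.

*Risk.* Let $g^{(i)}=(g_{j,i})_{j\le T}$ and $r^{(i)}=(g_{j,i}-\phi_{j,i})_{j\le T}$. Since $\mathbf E\|g_j-\phi_j\|_2^2\le T$, we have $\sum_i\|r^{(i)}\|_2^2\le10T^2$ with probability at least $0.9$. Then at most $160T^2\le m/20$ indices have $\|r^{(i)}\|_2>1/4$.

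The $g^{(i)}$ are independent standard Gaussian vectors in $\mathbb R^T$. By the Vapnik–Chervonenkis theorem [22], if $m/T$ exceeds an absolute constant, then with probability at least $0.9$ every halfspace has empirical frequency within $0.005$ of its probability. In that event, for every unit vector $b$, at least $0.3m$ indices have $\langle b,g^{(i)}\rangle<-1/2$.

Fix an outcome in all three good events. The values $y_iH(x_i)$ of any linear vote form a vector $\sum_{j=1}^Tb_j\psi_j$. If $b=0$, the vote is constant on the sample and errs on half of it. Otherwise, rescale so that $\|b\|_2=1$. Then
$$y_iH(x_i)=\sigma\sum_jb_j+\langle b,g^{(i)}\rangle-\langle b,r^{(i)}\rangle .$$
The first term is at most $1/4$. The whole expression is thus negative for at least $0.3m-m/20=m/4$ indices. □

## 5. Conclusion

Real values allow a weak hypothesis to vary smoothly with the weights, and a classical totally corrective booster turns this smoothness into speed. Stability of order $\beta\le2$ changes the optimal exponent from $2$ to $2/(1+\beta)$, while the margin remains a constant fraction of the edge. For deterministic boosters with linear votes, no further smoothness lowers the exponent below $2/3$.

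Three questions remain open here. Our bounds differ by logarithmic factors. Theorem 5 does not cover randomized boosters or nonlinear aggregation. Finally, TCBoost uses signed coefficients, and we do not know whether its rates for $\beta>1$ can be attained with nonnegative ones.
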